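\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{mathtools,amsfonts,amssymb,amsthm,dsfont}
\usepackage[sort,compress]{cite}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand\OO{\mathcal O}
\newcommand\T{\mathcal T}
\newcommand\F{\mathcal F}
\newcommand\G{\mathcal G}
\newcommand\M{\mathcal M}
\newcommand\Ind{\mathds 1}
\newcommand\reals{\mathds R}
\newcommand\EXP{\mathds E}
\newcommand\PR{\mathds P}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Optimal Almost Sure Rates for Identifying Markov Jump Linear Systems with Unobserved Modes and Martingale Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

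\begin{document}
\maketitle

\begin{abstract}
We study the identification of an autonomous Markov jump linear system from one trajectory when the mode is never observed and the noise is only known to be a martingale difference sequence with bounded conditional moments of order $\alpha>2$. Let $\kappa$ be the order at which the moments of the noise-free system begin to grow. For irreducible systems that are stable in some moment and have $\kappa<\infty$, we determine the best exponent $r$ in an almost sure error bound $\OO(T^{-r})$ in three cases. With observed modes it is $\max\{1/2,1/\kappa\}$. With hidden modes and generic Markov switching it is the same. With hidden i.i.d.\ modes it is $1/\kappa$ for $\kappa\le2$ and $\alpha/(2\alpha+\kappa-2)$ for $\kappa\ge2$. In the last case, therefore, mean square stability rules out the parametric rate, and more stable systems are harder to identify. Our estimators require no stability and do not know $\alpha$ or $\kappa$. For almost every system of dimension at least two, they attain the rate $\OO(\sqrt{\log(T)/T})$ whenever $\kappa<\infty$ or the noise is persistently unbounded.
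\end{abstract}

\section{Introduction}

A Markov jump linear system (MJS) follows one of finitely many linear models, selected at each time by a Markov chain \cite{costa}. The selected model, called the mode, often represents a fault, a lost packet or an attack. In such applications the continuous state may be measured while the mode is not.

Identification with observed modes is well developed. Sattar et al.\ \cite{sattar} proved high probability bounds under mean square stability. Sayedana, Afshari, Caines and Mahajan \cite{sacm} proved that switched least squares has error $\OO(\sqrt{\log(T)/T})$ almost surely when the system is stable in the average sense. As in the linear theory of Lai and Wei \cite{laiwei}, their noise is a martingale difference sequence, which may be non-stationary and heavy tailed. They list unobserved jump times as an open direction.

The available results for hidden modes use more information about the noise. Maximum likelihood is consistent and asymptotically normal for ergodic models with parametric noise densities \cite{dmr,kasahara}. Recent identifiability theorems treat Gaussian and exponential family noise \cite{balsells,hulsman}. The algebraic method of \cite{hojjatinia} assumes a bounded state and i.i.d.\ measurement noise from a parametric family. Fitting each sample by its best mode needs no noise model and has been analyzed in \cite{bako}, but misclassified samples generally bias such a fit.

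The difficulty is that martingale noise can imitate a change of mode. Kitamura and Laage \cite{kitamura} observe that a conditional mean restriction alone does not identify a switching regression, and they assume instead that the errors are independent of a covariate. They also remark that covariates with large support offer another route. This route is called identification at infinity \cite{chamberlain}, and in other models it gives rates that depend on tails \cite{khan,jochmans}. A second known principle is that a full rank transition matrix identifies a hidden Markov model with unknown emission laws \cite{gassiat}. That argument needs conditionally independent observations, which we do not have. We use both principles, and we find the rates that they yield for MJS.

\subsection{Contributions}
\begin{itemize}
\item We give a strongly consistent estimator for MJS with hidden modes and martingale noise, with an explicit almost sure rate (Theorem~\ref{thm:all}). It applies to stable and explosive systems alike. We know of no earlier consistent estimator for this noise class.
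\item For generic Markov switching, we recover the rate $\OO(\sqrt{\log(T)/T})$ of \cite{sacm} without observing the modes and without stability (Theorem~\ref{thm:generic}).
\item We prove lower bounds for all estimators, in the same almost sure sense (Theorem~\ref{thm:lower}). They give the optimal exponents (Corollary~\ref{cor:exact}). For hidden i.i.d.\ modes and a mean square stable system, the optimal exponent is strictly below $1/2$.
\item We relate these exponents to stability in the average sense, and we correct a sufficient condition for that property stated in \cite{sacm}.
\end{itemize}

\subsection{Organization}
Sec.~\ref{sec:model} contains the model, the estimators and the main results, and Sec.~\ref{sec:proofs} contains the proofs. Sec.~\ref{sec:stab} discusses stability, Sec.~\ref{sec:ex} gives examples, and Sec.~\ref{sec:concl} concludes. Two proofs are in the appendices.

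\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\bar x=x/\|x\|$, and $e_1,\dots,e_k$ for the standard basis of $\reals^k$. For $\theta=(A_1,\dots,A_k)$, let $\|\theta\|=\max_i\|A_i\|$. The minimum of $\|\theta'-\theta\|$ over all reorderings of $\theta'$ is $\dist(\theta',\theta)$. The $i$-th row of $P$, written as a column, is $P_i$. The letters $c,C$ denote positive deterministic constants, which may depend on the model and may change from line to line.

\section{System model and problem formulation}\label{sec:model}

Let $A_1,\dots,A_k\in\reals^{n\times n}$ be distinct, with $k\ge2$. The state starts at a fixed $x_0$ and follows
\begin{equation}\label{eq:model}
x_{t+1}=A_{s_t}x_t+w_t,\qquad t\ge0.
\end{equation}
Put $\G_t=\sigma(x_{0:t},s_{0:t-1})$ and $\F_t=\sigma(x_{0:t},s_{0:t})$. The mode $s_t\in\{1,\dots,k\}$ satisfies
\begin{equation}\label{eq:markov}
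\PR(s_{t+1}=j\mid\G_{t+1})=P_{s_tj},
\end{equation}
where $P$ is irreducible with stationary distribution $\pi$. Let $\pi_*=\min_i\pi(i)$. A \emph{path} is a finite sequence of modes whose transitions have positive probability. The switching is \emph{i.i.d.}\ if $s_0\sim\pi$ and every row of $P$ equals $\pi$.

\begin{assumption}\label{ass:noise}
For some $\alpha>2$, almost surely,
\[
\EXP[w_t\mid\F_t]=0,\qquad \sup_t\EXP[\|w_t\|^\alpha\mid\F_t]<\infty,\qquad \liminf_{T\to\infty}\frac1T\sum_{t<T}\|w_t\|^2>0 .
\]
\end{assumption}

This is implied by the noise assumption of \cite{sacm}. The law of $w_t$ may depend on time, on the current state and mode, and on the whole past.

\begin{assumption}\label{ass:irr}
Let $\nu=k^2+n$. For all modes $i,j$ and all nonzero $x,v_1,\dots,v_\nu\in\reals^n$, there is a path $(i,i_1,\dots,i_\tau,j)$, $\tau\ge0$, such that $v_a^\top A_{i_\tau}\cdots A_{i_1}x\ne0$ for every $a$.
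\end{assumption}

By compactness, there are $L$ and $\eta>0$ such that for unit vectors the path can be chosen with
\begin{equation}\label{eq:irr}
\tau\le L,\qquad |v_a^\top A_{i_\tau}\cdots A_{i_1}x|\ge\eta\quad\text{for every }a.
\end{equation}
In particular, Assumption~\ref{ass:irr} is an open condition on $\theta$.

\begin{remark}\label{rem:irr}
If $P$ has positive entries, Assumption~\ref{ass:irr} follows from strong irreducibility, which means that no finite union of proper nonzero subspaces is invariant under all $A_i$. Indeed, the smallest finite union of subspaces containing the orbit of $x$ is invariant. Strong irreducibility holds for Lebesgue almost every $\theta$, because for invertible matrices an invariant union gives a common invariant subspace of $A_1^m$ and $A_2^m$ for some $m$.
\end{remark}

\begin{definition}
For $p>0$, let $\varphi_m(p)=\EXP\|A_{s_m}\cdots A_{s_1}\|^p$, computed for the stationary chain, and let $\Lambda(p)=\lim_m m^{-1}\log\varphi_m(p)$. The \emph{stability index} is
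\[
\kappa=\inf\{p>0:\Lambda(p)>0\}\in[0,\infty].
\]
The system is \emph{moment stable} if $\Lambda(p)<0$ for some $p>0$.
\end{definition}

The limit exists because $\varphi_{m+m'}\le\varphi_m\varphi_{m'}/\pi_*$. By H\"older's inequality, $\Lambda$ is convex and $\Lambda(p)/p$ is nondecreasing. Hence $\Lambda>0$ on $(\kappa,\infty)$, and for a moment stable system $\Lambda<0$ on $(0,\kappa)$. Mean square stability means $\Lambda(2)<0$, and it implies $\kappa>2$. We have $\kappa<\infty$ as soon as the product around some cycle of modes has spectral radius above one. The index $\kappa$ is the exponent of Kesten's tail theorem \cite{kesten}, which does not apply to our noise class.

\subsection{System identification with unobserved modes}

The agent knows $k$ and observes only $\{x_t\}$. The idea is to use the times at which $\|x_t\|$ is large, since the next state then nearly reveals the mode.

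Estimates are computed for $T=2^q$, $q\in\mathds N$, from $x_{0:T+kn}$, and are held fixed in between. If a step below is undefined, the output is arbitrary. Let $h=2^{\sqrt q}$. Define the windows $W_0=\{t:1\le t<\sqrt T\}$ and $W_1=\{t:\sqrt T\le t<T\}$. For a window $W$ and an integer \emph{level} $l$, let
\[
N_l(W)=|\{t\in W:\|x_t\|\ge2^l\}|.
\]
The \emph{base level} $b$ is the largest integer in $[1,\log q]$ such that $N_b(W)\ge|W|/\log q$ for both windows. A level is \emph{populated} in $W$ if $b\le l\le q^2$ and $N_l(W)\ge h$. We keep the large states together with their near successors:
\[
D_l(W)=\{t\in W:\ \|x_t\|\ge2^l/b,\ \text{and }\|x_u\|\ge2^l\text{ for some }u\in W\cap[t-b,t]\}.
\]
Note that $|D_l(W)|\le(b+1)N_l(W)$. When the window is omitted, it is $W_1$.

\emph{Step 1 (pilot).} Among tuples with entries in $b^{-4}\mathds Z\cap[-b,b]$, let $\tilde\theta=(\tilde A_1,\dots,\tilde A_k)$ minimize
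\begin{equation}\label{eq:pilot}
\sum_{t\in D_b(W_0)}\min_j\frac{\|x_{t+1}-\tilde A_jx_t\|}{\|x_t\|}.
\end{equation}
This is a thresholded and normalized sum-of-minimums criterion \cite{bako}.

\emph{Step 2 (switched least squares).} A vector $x\neq0$ is \emph{separating} if $\|(\tilde A_i-\tilde A_j)\bar x\|\ge3/b$ for all $i\ne j$. Time $t$ receives \emph{label} $i$ if $x_t$ is separating and $\|x_{t+1}-\tilde A_ix_t\|\le\|x_t\|/b$. A time has at most one label. Let $\T_{i,l}$ be the set of times in $D_l$ with label $i$, and let $\hat\theta(l)$ have components
\[
\hat A_i(l)=\argmin_{B}\sum_{t\in\T_{i,l}}\|x_{t+1}-Bx_t\|^2/\|x_t\|^2 .
\]

\emph{Step 3 (choice of level).} We use the selection method of Goldenshluger and Lepski \cite{gl}. Put $\varepsilon_l=h2^{-l}N_l^{-1/2}$ and
\[
J(l)=\varepsilon_l+\max_{l'\ge l}\big(\|\hat\theta(l)-\hat\theta(l')\|-\varepsilon_{l'}\big)_+ ,
\]
where $l,l'$ range over populated levels. The first estimator is $\hat\theta_T=\hat\theta(\hat l)$, where $\hat l$ minimizes $J$.

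\emph{Step 4 (bias removal).} For $\vartheta=(\theta,P)$, define matrices $\M$, $H$ and $\Xi=\Xi(\vartheta)$ by
\[
\M(e_i\otimes x)=P_i\otimes A_ix,\qquad H(e_i\otimes x)=x,\qquad
\Xi=\big[H^\top,(H\M)^\top,\dots,(H\M^{kn})^\top\big]^\top .
\]
Let $Y_t$ be the stacked vector $(x_t,\dots,x_{t+kn})/\|x_t\|$. By \eqref{eq:model} and \eqref{eq:markov}, $\EXP[e_{s_{t+1}}\otimes x_{t+1}\mid\F_t]=\M(e_{s_t}\otimes x_t)$, which is the usual first moment recursion \cite{costa}. Therefore
\begin{equation}\label{eq:mean}
\EXP[Y_{t+1}\mid\G_{t+1}]=\Xi(P_{s_t}\otimes\bar x_{t+1}).
\end{equation}
Let $\Pi(\vartheta,y)$ be the orthogonal projection onto the orthogonal complement of $\Xi(\vartheta)(\reals^k\otimes y)$. Then $\Pi(\vartheta,\bar x_{t+1})Y_{t+1}$ has conditional mean zero, \emph{whatever the mode is}. We use this as a moment condition in the sense of \cite{hansen}, with the labels serving only as instruments.

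Let $\tilde P_{ij}$ be the relative frequency of label $j$ among the labeled times $t+1$ with $t\in\T_{i,b}$. Fix a partition of the unit sphere into $\OO(b^n)$ cells of diameter at most $1/b$. A \emph{group} $g$ consists of the times $t\in\T_{i,b}$, for one $i$, at which $\bar x_{t+1}$ lies in one cell. It is \emph{heavy} if $|g|\ge N_b\,b^{-n-1}$. Put
\[
R_g(\vartheta')=\frac1{|g|}\sum_{t\in g}\Pi(\vartheta',\bar x_{t+1})Y_{t+1}.
\]
The second estimator $(\check\theta_T,\check P_T)$ minimizes $\max_{g\text{ heavy}}\|R_g(\vartheta')\|$ over the closed ball of radius $1/b$ about $(\tilde\theta,\tilde P)$, subject to the rows of $P'$ summing to one.

\subsection{The main results}

Define
\[
\rho(\alpha,\kappa)=
\begin{cases}
1/\kappa,&\kappa\le2,\\[1mm]
\dfrac{\alpha}{2\alpha+\kappa-2},&\kappa\ge2,
\end{cases}
\]
with $\rho(\alpha,0)=\infty$ and $\rho(\alpha,\infty)=0$. The first result holds for every irreducible $P$.

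\begin{theorem}\label{thm:all}
Let Assumptions~\ref{ass:noise} and~\ref{ass:irr} hold, and let $\kappa<\infty$. Then $\hat\theta_T$ is strongly consistent up to reordering, and for every $r<\rho(\alpha,\kappa)$,
\[
\dist(\hat\theta_T,\theta)=\OO(T^{-r})\quad\text{a.s.}
\]
\end{theorem}

When the switching has memory, the bias can be removed. Consider the condition
\begin{itemize}
\item[\textbf{(G)}] $P$ and all $A_i$ are invertible, no two $A_i$ are proportional, and the pair $(H,\M)$ is observable.
\end{itemize}
For $n\ge2$, (G) holds for almost every $(\theta,P)$. Indeed, observability fails only on an algebraic set, and this set is proper because $P=I$, $A_i=iI$ makes $\Xi$ a block Vandermonde matrix.

Call the noise \emph{persistently unbounded} if $\liminf_TT^{-1}|\{t<T:\|w_t\|>R\}|>0$ a.s.\ for every $R$. An example is i.i.d.\ Gaussian noise.

\begin{theorem}\label{thm:generic}
Let Assumptions~\ref{ass:noise} and~\ref{ass:irr} and \textup{(G)} hold. Suppose that $\kappa<\infty$ or that the noise is persistently unbounded. Then, after reordering the estimated modes,
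\[
\|\check\theta_T-\theta\|+\|\check P_T-P\|=\OO\big(\sqrt{\log(T)/T}\big)\quad\text{a.s.}
\]
\end{theorem}

The next result applies to all estimators, including those that know $P$, $\alpha$ and the family of models being used.

\begin{theorem}\label{thm:lower}
Let $(\theta,P)$ be moment stable and let $\alpha>2$. Suppose that either
\begin{itemize}
\item[\textup{(a)}] the modes are observed and $r>\max\{1/2,1/\kappa\}$, or
\item[\textup{(b)}] the modes are hidden, the switching is i.i.d., and $r>\rho(\alpha,\kappa)$.
\end{itemize}
Then every neighborhood of $\theta$ contains a curve $\{\theta^\delta:0\le\delta<\delta_0\}$, each member equipped with a noise satisfying Assumption~\ref{ass:noise}, with the following property. For every sequence of estimators $\theta_T^\circ$ and Lebesgue almost every $\delta$, under model $\delta$,
\[
\dist(\theta^\circ_T,\theta^\delta)>T^{-r}\quad\text{for infinitely many }T,\quad\text{a.s.}
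\]
These noises have conditional covariance at least $I$ and conditional $\alpha$-th moments bounded by one constant.
\end{theorem}

\begin{definition}
Fix $P$ and $\alpha$. The \emph{optimal exponent} $r^*$ at $\theta$ is the supremum of the $r$ for which some estimator has error $\OO(T^{-r})$ a.s., for all systems in some neighborhood of $\theta$ and all noises satisfying Assumption~\ref{ass:noise}.
\end{definition}

\begin{corollary}\label{cor:exact}
Let $(\theta,P)$ be moment stable, let Assumption~\ref{ass:irr} hold, and let $\kappa<\infty$. Then $r^*$ is given by the following table.
\[
\begin{array}{l|cc}
&\kappa\le2&\kappa>2\\\hline
\text{observed modes}&1/\kappa&1/2\\
\text{hidden modes, condition (G)}&1/\kappa&1/2\\
\text{hidden modes, i.i.d.\ switching}&1/\kappa&\alpha/(2\alpha+\kappa-2)
\end{array}
\]
\end{corollary}

\begin{remark}
The last entry has a simple explanation. About $TR^{-\kappa}$ states exceed $R$, and a regression on them has stochastic error $R^{\kappa/2-1}/\sqrt T$. The noise can imitate another mode at a fraction $R^{-\alpha}$ of these times, which causes a bias of order $R^{-\alpha}$. The two errors are equal when $R^{2\alpha+\kappa-2}=T$.
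\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Preliminary results}

We may assume that $\EXP[\|w_t\|^\alpha\mid\F_t]\le K$ for a deterministic $K$. To see this, replace the noise by independent standard Gaussian noise from the first time at which the bound fails. For large $K$ the new process satisfies the bound and all our hypotheses, and it equals the original process with probability tending to one as $K\to\infty$.

By \eqref{eq:markov}, $w_t$ and the future modes are conditionally independent given $\F_t$. Hence the conditional law of $w_t$ is unchanged if the whole mode sequence is added to $\F_t$. We use this whenever we condition on the chain following a path.

We write $X\lesssim Y$ if, almost surely, $X\le q^CY$ for all large $q$, uniformly in the other indices. Note that $h$ exceeds every power of $q$ eventually, while $h=T^{o(1)}$.

\begin{lemma}\label{lem:dev}
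For each $q$, consider at most $q^{C}$ arrays $(\xi_t,v_t)_{t<T}$, each with a filtration $\{\mathcal H_t\}$ and a lag $d\le q^C$. Suppose that $\xi_t$ is $\mathcal H_{t+d}$-measurable, $v_t\in[0,1]$ is $\mathcal H_t$-measurable, $\EXP[\xi_t\mid\mathcal H_t]=0$ and $\EXP[\|\xi_t\|^2\mid\mathcal H_t]\le v_t$. Then
\[
\Big\|\sum_t\xi_t\Big\|\lesssim\Big(1+\sum_tv_t\Big)^{1/2}.
\]
In particular, for events $E_t\in\mathcal H_{t+d}$ and $\mu=\sum_t\PR(E_t\mid\mathcal H_t)$, almost surely for large $q$,
\begin{equation}\label{eq:count}
\mu/2-q^C\le\sum_t\Ind_{E_t}\le2\mu+q^C .
\end{equation}
\end{lemma}
\begin{proof}
The sum along one residue class modulo $d$ is a martingale. For $0\le j\le q$, stop it just before the accumulated $v_t$ exceeds $2^j$. By Chebyshev's inequality, the stopped sum exceeds $\lambda2^{j/2}$ in norm with probability at most $C\lambda^{-2}$. Let $\lambda$ be a large power of $q$. Take a union bound over $j$, the classes and the arrays, and apply the Borel--Cantelli lemma. Then use the least $j$ with $2^j\ge\sum_tv_t$. For \eqref{eq:count}, take $v_t=\PR(E_t\mid\mathcal H_t)$ and $\xi_t=\Ind_{E_t}-v_t$.
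\end{proof}

The next lemma shows that no admissible noise can suppress large excursions. It is proved in Appendix~\ref{app:large}.

\begin{lemma}\label{lem:large}
Let Assumptions~\ref{ass:noise} and~\ref{ass:irr} hold, and let $p>\kappa$. Almost surely there are $l_1,q_1$ such that, for both windows,
\[
N_l(W)\ge|W|2^{-pl}\qquad\text{whenever }q\ge q_1,\ l\ge l_1\text{ and }|W|2^{-pl}\ge h .
\]
\end{lemma}

Applying the lemma with fixed $l$ shows that $b\to\infty$ a.s.\ when $\kappa<\infty$. The same holds for persistently unbounded noise, because $\|w_t\|\le\|x_{t+1}\|+\Gamma\|x_t\|$, where $\Gamma=\max\{1,\|\theta\|\}$.

In the probability estimates below, we treat $b$ as a deterministic parameter in $[b_1,\log q]$, where $b_1$ is a large constant. Lemma~\ref{lem:dev} covers all these values at once, so the conclusions apply to the data-dependent $b$. For fixed $b$, the event $\{t\in D_l(W)\}$ belongs to $\G_t$. Assumptions~\ref{ass:noise} and~\ref{ass:irr} remain in force through Sec.~\ref{sec:pfgen}.

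\begin{lemma}\label{lem:spread}
There are $c,\eta_1>0$ such that the following holds almost surely for large $q$. For each window $W$, populated level $l$, mode $i$ and unit vectors $v_1,\dots,v_\nu$, at least $cN_l(W)$ times $t\in D_l(W)$ satisfy
\begin{equation}\label{eq:good}
s_t=i,\qquad\|w_t\|\le b,\qquad|v_a^\top\bar x_t|\ge\eta_1\ \text{ for every }a.
\end{equation}
\end{lemma}
\begin{proof}
Put $\eta_1=\eta/(4\Gamma^L)$. It suffices to prove the claim with $2\eta_1$ in place of $\eta_1$ for vectors in a fixed finite $\eta_1$-net of the sphere.

Suppose that $u,u+L\in W$ and $\|x_u\|\ge2^l$. Given $\G_u$, choose a path from $s_{u-1}$ to $i$ that satisfies \eqref{eq:irr} for $\bar x_u$. The chain follows it with probability at least $c$. Given that it does, $w_u,\dots,w_{u+\tau}$ all have norm at most $b$ with probability at least $1-(L+1)Kb^{-\alpha}\ge1/2$. On this event, $t=u+\tau$ satisfies $s_t=i$ and $x_t=A_{i_\tau}\cdots A_{i_1}x_u+\OO(b)$. Since $\|x_u\|\ge2^b$ and $b\ge b_1$,
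\[
|v_a^\top x_t|\ge\eta\|x_u\|/2,\qquad\|x_t\|\le2\Gamma^L\|x_u\| .
\]
Thus $t\in D_l(W)$ and $|v_a^\top\bar x_t|\ge2\eta_1$. Each $t$ arises from at most $L+1$ values of $u$. The claim follows from \eqref{eq:count} and $N_l(W)\ge h$.
\end{proof}

\begin{lemma}\label{lem:pilot}
Almost surely for large $q$, if level $b$ is populated in $W_0$, then $\dist(\tilde\theta,\theta)\le Cb^{-3}$.
\end{lemma}
\begin{proof}
Write $D=D_b(W_0)$ and $N=N_b(W_0)$. Lemma~\ref{lem:dev} gives $\sum_D\|w_t\|\le CbN$, so
\[
\sum_{t\in D}\|w_t\|/\|x_t\|\le Cb^22^{-b}N\le Cb^{-3}N.
\]
Hence the criterion \eqref{eq:pilot} is at most $Cb^{-3}N$ at the grid point nearest to $\theta$, and therefore also at $\tilde\theta$. By the triangle inequality,
\[
\sum_{t\in D}\min_j\|(A_{s_t}-\tilde A_j)\bar x_t\|\le Cb^{-3}N .
\]
Fix $i$ and apply Lemma~\ref{lem:spread} to top right singular vectors of $A_i-\tilde A_j$, $j\le k$. The left side is then at least $c\eta_1N\min_j\|A_i-\tilde A_j\|$. So each $A_i$ is within $Cb^{-3}$ of some $\tilde A_j$. Since the $A_i$ are distinct and $b\ge b_1$, this correspondence is a bijection.
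\end{proof}

From now on we reorder $\tilde\theta$ to match $\theta$ and work on the event $\|\tilde\theta-\theta\|\le1/(2b)$. The pilot is $\G_t$-measurable for all $t\in W_1$, so the indicator of this event can be included in every martingale array.

Call $t$ \emph{exceptional} if $\|w_t\|>\|x_t\|/(2b)$. If $x_t$ is separating and $t$ is not exceptional, then $t$ has label $s_t$. By Markov's inequality,
\begin{equation}\label{eq:exc}
\EXP\big[(1+\|w_t\|/\|x_t\|)\Ind\{t\text{ exceptional}\}\mid\F_t\big]\le C(b/\|x_t\|)^\alpha .
\end{equation}
In Lemma~\ref{lem:spread}, let $\binom k2$ of the vectors be top right singular vectors of the differences $A_j-A_{j'}$. The resulting times are not exceptional, and their states are separating. This proves the following property, almost surely for large $q$.
\begin{itemize}
\item[\textbf{(P)}] For each populated $l$, each $i$, and any $\nu-\binom k2$ unit vectors, at least $cN_l$ times $t\in\T_{i,l}$ satisfy \eqref{eq:good}.
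\end{itemize}

\begin{proposition}\label{prop:level}
Uniformly over populated levels, $\|\hat\theta(l)-\theta\|\lesssim2^{-\alpha l}+2^{-l}N_l^{-1/2}$.
\end{proposition}
\begin{proof}
Let $\zeta_t=\Ind\{t\in\T_{i,l}\}(x_{t+1}-A_ix_t)/\|x_t\|$ and $U=\sum_{t\in\T_{i,l}}\bar x_t\bar x_t^\top$. By (P), $U\succeq cN_lI$, and
\[
\hat A_i(l)-A_i=\Big(\sum_t\zeta_t\bar x_t^\top\Big)U^{-1}.
\]
The labeling rule gives $\|\zeta_t\|\le3/(2b)\le1$. Unless $t$ is exceptional,
\[
\zeta_t=\Ind\{t\in D_l,\ x_t\text{ separating},\ s_t=i\}\,w_t/\|x_t\| ,
\]
and the right side has mean zero given $\F_t$. On $D_l$ we have $\|x_t\|\ge2^l/b$, so \eqref{eq:exc} yields
\[
\|\EXP[\zeta_t\mid\F_t]\|\le Cb^{2\alpha}2^{-\alpha l}\Ind\{t\in D_l\},\qquad
\EXP[\|\zeta_t\|^2\mid\F_t]\le Cb^{2\alpha}2^{-2l}\Ind\{t\in D_l\}.
\]
Apply Lemma~\ref{lem:dev} to the centered and rescaled terms $\zeta_t\bar x_t^\top$. This gives $\|\sum_t\zeta_t\bar x_t^\top\|\lesssim N_l2^{-\alpha l}+N_l^{1/2}2^{-l}$, which proves the claim.
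\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

Put $\beta_l=h2^{-\alpha l}$. For large $q$, Proposition~\ref{prop:level} gives $\|\hat\theta(l)-\theta\|\le\beta_l+\varepsilon_l$ at all populated levels. Fix such a level $l$. Since $\beta_l$ decreases in $l$,
\[
J(\hat l)\le J(l)\le2(\beta_l+\varepsilon_l).
\]
If $\hat l\ge l$, the error of $\hat\theta_T$ is at most $\beta_l+J(\hat l)$. If $\hat l<l$, then $\|\hat\theta_T-\hat\theta(l)\|\le J(\hat l)+\varepsilon_l$. In both cases,
\begin{equation}\label{eq:oracle}
\|\hat\theta_T-\theta\|\le4h\big(2^{-\alpha l}+2^{-l}N_l^{-1/2}\big).
\end{equation}

Let $\kappa\ge2$. Take $p>\kappa$ and $l=\lfloor q/(2\alpha+p-2)\rfloor$. By Lemma~\ref{lem:large}, this level is eventually populated and $N_l\ge\frac12T2^{-pl}\ge\frac122^{(2\alpha-2)l}$. So the right side of \eqref{eq:oracle} is $\OO(hT^{-\alpha/(2\alpha+p-2)})$.

Let $\kappa<2$. Take $p>\kappa$ and $l=\lfloor q/p\rfloor$. Lemma~\ref{lem:large}, used with an exponent in $(\kappa,p)$, shows that this level is eventually populated. So the right side of \eqref{eq:oracle} is $\OO(hT^{-1/p})$.

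Since $h=T^{o(1)}$ and $p>\kappa$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}\label{sec:pfgen}

We first show that the moment condition of Step 4 detects every perturbation to first order. A dot denotes the derivative at $\vartheta$ in a direction $\Delta=(\dot A_1,\dots,\dot A_k,\dot P)$, where the rows of $\dot P$ sum to zero.

\begin{lemma}\label{lem:rigid}
Under \textup{(G)}, for each $\Delta\ne0$ there is a mode $i$ such that
\[
Z_i=\{y:\ \dot\Xi(P_i\otimes y)\in\Xi(\reals^k\otimes y)\}
\]
is contained in a union of $n$ hyperplanes through the origin.
\end{lemma}
\begin{proof}
Suppose that there is no such mode. Then every $Z_i$ spans $\reals^n$. Since the $P_i$ form a basis, the range of $\dot\Xi$ lies in that of $\Xi$, so $\dot\Xi=\Xi S$ for some $S$. Write $S(P_i\otimes y)=\sum_je_j\otimes S_{ji}y$. As $\Xi$ is injective, every nonzero $y\in Z_i$ is an eigenvector of every $S_{ji}$. The eigenvectors of a non-scalar matrix lie in at most $n$ proper subspaces. Hence all $S_{ji}$ are scalar, and $S=G\otimes I$ for a $k\times k$ matrix $G$.

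The block rows of $\dot\Xi=\Xi S$ say that the derivative of $H\M^m$ is $H\M^mS$ for $0\le m\le kn$. For $m=0$ this gives $HS=0$, so the columns of $G$ sum to zero. Comparing consecutive blocks gives $H\M^m(\dot\M-\M S+S\M)=0$ for $m<kn$. By observability, $\dot\M=\M S-S\M$. Evaluating at $e_i\otimes x$,
\[
\dot P_i\otimes A_ix+P_i\otimes\dot A_ix=\sum_jG_{ji}P_j\otimes A_jx-GP_i\otimes A_ix .
\]
Expand the first tensor factor in the basis $P_1,\dots,P_k$. For $j\ne i$, the coefficient of $P_j$ shows that $G_{ji}A_j$ is a multiple of $A_i$. Hence $G_{ji}=0$. The column sums vanish, so $G=0$ and the left side is zero. Applying $H$ gives $\dot A_i=0$, and then $\dot P_i=0$. This contradicts $\Delta\ne0$.
\end{proof}

Write $N=N_b\ge T/(2\log q)$ and $\T_i=\T_{i,b}$. All statements below hold almost surely for large $q$.

\emph{1) The search ball contains $\vartheta$.} For $t\in\T_i$, the labeling rule and the invertibility of $A_i$ give $\|x_{t+1}\|\ge c2^b/b\ge1$. By \eqref{eq:exc} and \eqref{eq:count},
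\begin{equation}\label{eq:few}
|\{t\in\T_i:\ t\text{ or }t+1\text{ is exceptional}\}|\le Cb^{2\alpha+1}2^{-\alpha b}N+q^C\le C2^{-b}N .
\end{equation}
Apply (P) to the normalized vectors $A_i^\top v_a$. This gives a constant $\eta_2>0$ such that, for any $\nu-\binom k2$ unit vectors $v_a$,
\begin{equation}\label{eq:next}
|\{t\in\T_i:\ |v_a^\top\bar x_{t+1}|\ge\eta_2\text{ for every }a\}|\ge cN .
\end{equation}
Note that $\nu-\binom k2\ge\max\{n,\binom k2\}$. In particular, $x_{t+1}$ is separating for at least $cN$ times $t\in\T_i$. Whether $t$ is such a time is determined by $\G_{t+1}$. Apply Lemma~\ref{lem:dev} to $\Ind\{s_{t+1}=j\}-P_{s_tj}$ at these times. Together with \eqref{eq:few}, this gives $\|\tilde P-P\|\le C2^{-b}$. By Lemma~\ref{lem:pilot}, $\vartheta$ lies in the search ball. So the error $\check\Delta=(\check\theta_T,\check P_T)-\vartheta$ satisfies $\|\check\Delta\|\le2/b$.

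\emph{2) The residuals are small at $\vartheta$.} The event $\{t\in g\}$ belongs to $\G_{t+1}$. By \eqref{eq:mean}, the terms $\Ind\{t\in g\}\Pi(\vartheta,\bar x_{t+1})Y_{t+1}$ are martingale differences along each residue class modulo $kn$. Their $\alpha$-th moments are bounded, because $\|x_{t+1}\|\ge1$ on $g$. By Burkholder's inequality, their sum has $L^\alpha$ norm at most $C\sqrt T$.

Fix $\gamma\in(1/\alpha,1/2)$. The sum exceeds $q^\gamma\sqrt T$ with probability at most $Cq^{-\alpha\gamma}$. There are $\OO((\log q)^{n+1})$ choices of $b$ and $g$, so these probabilities are summable. Hence
\begin{equation}\label{eq:res}
\max_{g\text{ heavy}}\|R_g(\vartheta)\|\le Cq^\gamma(\log q)^{n+2}T^{-1/2}=\OO(\sqrt{q/T}).
\end{equation}

\emph{3) The residuals grow linearly away from $\vartheta$.} Let $g\subset\T_i$ be heavy and let $y$ be any point of its cell. By Lemma~\ref{lem:dev}, \eqref{eq:mean} and \eqref{eq:few},
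\[
\frac1{|g|}\sum_{t\in g}\|Y_{t+1}\|\le C,\qquad
\frac1{|g|}\sum_{t\in g}Y_{t+1}=\Xi(P_i\otimes y)+\OO(1/b).
\]
Since $\Xi$ is injective, $\Pi$ is smooth in the parameter near $\vartheta$ and in the unit vector. Thus, for $\|\Delta\|\le2/b$ and $t\in g$,
\[
\Pi(\vartheta+\Delta,\bar x_{t+1})-\Pi(\vartheta,\bar x_{t+1})=\dot\Pi(y)+\OO(\|\Delta\|/b).
\]
Differentiating $\Pi(\vartheta',y)\Xi(\vartheta')(u\otimes y)=0$ with $u$ fixed gives $\dot\Pi\,\Xi(u\otimes y)=-\Pi\,\dot\Xi(u\otimes y)$. Therefore
\begin{equation}\label{eq:lin}
R_g(\vartheta+\Delta)-R_g(\vartheta)=-\Pi(\vartheta,y)\dot\Xi(P_i\otimes y)+\OO(\|\Delta\|/b).
\end{equation}

For a unit direction $\Delta_0$, take the mode $i$ and the unit normals $v_1,\dots,v_n$ given by Lemma~\ref{lem:rigid}. Consider the compact set of unit $y$ with $|v_a^\top y|\ge\eta_2$ for all $a$. On this set, $\|\Pi(\vartheta,y)\dot\Xi(P_i\otimes y)\|$ has a positive lower bound, uniformly over directions near $\Delta_0$. Groups that are not heavy contain $\OO(N/b)$ times in total. So by \eqref{eq:next}, the cell of some heavy group $g\subset\T_i$ meets this set.

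Finitely many such neighborhoods cover the unit directions. Since $b\to\infty$, \eqref{eq:lin} gives
\[
\max_{g\text{ heavy}}\|R_g(\vartheta+\Delta)-R_g(\vartheta)\|\ge c\|\Delta\|\qquad\text{for all }\|\Delta\|\le2/b .
\]
At $\Delta=\check\Delta$, the left side is at most $2\max_{g\text{ heavy}}\|R_g(\vartheta)\|$ by the definition of the estimator. The theorem now follows from \eqref{eq:res}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We shrink the matrices toward their mean by an amount $\delta$. In case (b), we arrange that a transition from $x$ depends only on about the first $\alpha\log_2\|x\|$ binary digits of $\delta$.

\emph{1) Construction.} Let $\delta_0$ be a small negative power of two. Put
\[
\bar A=\sum_i\pi(i)A_i,\qquad A_i^\delta=\bar A+e^{-\delta}(A_i-\bar A),\qquad[\delta]_m=2^{-m}\lfloor2^m\delta\rfloor .
\]
In case (a), let $\delta(x)=\delta$. In case (b), let $\delta(x)=[\delta]_{m(x)}$, where $m(x)$ is the least integer $m\ge0$ with $2^m\ge\|x\|^\alpha$.

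Given $(x_t,s_t)$, let $j_t=s_t$ with probability $\lambda_t=e^{\delta(x_t)-\delta}$, and otherwise draw $j_t$ afresh from $\pi$. With independent $z_t\sim\mathcal N(0,I)$, set
\begin{equation}\label{eq:hard}
x_{t+1}=A_{j_t}^{\delta(x_t)}x_t+z_t .
\end{equation}
We have $\lambda_tA_{s_t}^{\delta(x_t)}+(1-\lambda_t)\bar A=A_{s_t}^\delta$. Hence $w_t=x_{t+1}-A^\delta_{s_t}x_t$ has conditional mean zero and conditional covariance at least $I$. With $\epsilon=\delta-\delta(x_t)\le\min\{1,\|x_t\|^{-\alpha}\}$,
\[
\EXP[\|w_t\|^\alpha\mid\F_t]\le C\big(1+\epsilon^\alpha\|x_t\|^\alpha+\epsilon\|x_t\|^\alpha\big)\le C .
\]
The last part of Assumption~\ref{ass:noise} follows from the martingale strong law \cite[Theorem~3.3.1]{stout}. So \eqref{eq:hard} is an admissible MJS with parameters $(\theta^\delta,P)$.

In case (a), $j_t=s_t$. In case (b), $j_t$ has law $\pi$ given $(j_{0:t-1},z_{0:t-1})$. In both cases, $\{j_t\}$ is a Markov chain with matrix $P$, independent of $\{z_t\}$. We allow the estimator to see $(x_{0:T},j_{0:T})$, and we denote the law of these data by $\PR_\delta^T$.

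\emph{2) Moments.} Choose $r'<r$ that still satisfies the hypothesis on $r$. Then choose $p<\kappa$ as follows.
\begin{itemize}
\item If $\kappa\le2$, take $p>1/r'$.
\item If $\kappa>2$ in case (a), take $p=2$.
\item If $\kappa>2$ in case (b), take $p>2$ with $r'>\alpha/(2\alpha+p-2)$.
\end{itemize}
For every $d$,
\[
\|x_{t+d}\|\le\big(\|A_{j_{t+d-1}}\cdots A_{j_t}\|+C_d\delta_0\big)\|x_t\|+C_d\sum_{u=t}^{t+d-1}\|z_u\| .
\]
The conditional $p$-th moment of the norm of the product is at most $\varphi_d(p)/\pi_*$, which tends to zero because $\Lambda(p)<0$. Taking $d$ large and then $\delta_0$ small, we obtain
\begin{equation}\label{eq:drift}
\EXP[\|x_{t+d}\|^p\mid x_{0:t},j_{0:t-1}]\le\tfrac12\|x_t\|^p+C .
\end{equation}
Hence $\EXP\|x_t\|^p\le C$, uniformly in $t$ and $\delta$.

\emph{3) Nearby models cannot be distinguished.} Let $m=\lceil r'\log_2T\rceil$ and $\delta'=[\delta]_m$. Under model $\delta$, the log likelihood ratio of $\PR^T_{\delta'}$ to $\PR^T_\delta$ is
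\[
\sum_{t<T}f_t^\top z_t-V/2,\qquad f_t=\big(A_{j_t}^{\delta'(x_t)}-A_{j_t}^{\delta(x_t)}\big)x_t,\qquad V=\sum_{t<T}\|f_t\|^2 .
\]
We have $\|f_t\|\le C2^{-m}\|x_t\|$. In case (b), moreover, $f_t=0$ unless $\|x_t\|^\alpha>2^m$. The three choices of $p$ give, respectively,
\[
\EXP V^{p/2}\le CT2^{-mp},\qquad\EXP V\le CT2^{-2m},\qquad\EXP V\le CT2^{-m(2+(p-2)/\alpha)} .
\]
Each bound tends to zero. So $V\to0$ in probability, uniformly in $\delta$. The martingale $\sum_t f_t^\top z_t$ has predictable variance $V$, so by stopping it also tends to zero in probability. The likelihood ratio therefore tends to one in probability, and
\[
\sup_\delta\|\PR^T_\delta-\PR^T_{[\delta]_m}\|_{\mathrm{TV}}\to0 .
\]

\emph{4) Conclusion.} The diameter of the set $\{A_i^\delta\}$ is a positive constant times $e^{-\delta}$. So, for any tuple $\theta'$, the set of $\delta$ with $\dist(\theta',\theta^\delta)\le T^{-r}$ has Lebesgue measure at most $CT^{-r}$. Replace $\PR_\delta^T$ by $\PR^T_{[\delta]_m}$ on each dyadic interval of length $2^{-m}$. Fubini's theorem gives
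\[
\int_0^{\delta_0}\PR_\delta^T\big(\dist(\theta_T^\circ,\theta^\delta)\le T^{-r}\big)\,d\delta\le o(1)+C2^mT^{-r}\to0 .
\]
By Fatou's lemma, for almost every $\delta$, the event that the error is at most $T^{-r}$ for all large $T$ has probability zero. \qed

\begin{remark}\label{rem:none}
The hypothesis $\kappa<\infty$ cannot be dropped from Theorem~\ref{thm:all}. Suppose that the switching is i.i.d.\ and that the joint spectral radius of the $A_i$ is below one. In \eqref{eq:hard}, take $\delta(x)=0$ and let $z_t$ be uniform on the unit ball. The state and the noise are then bounded, and the law of $\{x_t\}$ does not depend on $\delta$. So no estimator is consistent on this family.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:exact}}

Theorem~\ref{thm:lower} shows that $r^*$ is at most the value in the table.

For the converse, Assumption~\ref{ass:irr} and (G) are open conditions. We claim that if $p>\kappa$, then the stability index is at most $p$ near $\theta$. Fix a mode $i$ and a unit vector $x$. For each path of $m$ modes with product $\Psi$, \eqref{eq:irr} provides a connection from $i$, with at most $L$ intermediate modes and product $\Phi$, such that $\|\Psi\Phi x\|\ge\eta\|\Psi\|$. If the chain follows the connection and then the path, $\|A_{s_m}\cdots A_{s_1}x\|\ge\eta\Gamma^{-L}\|\Psi\|$. A mode sequence belongs to at most $L+1$ of these events. Hence
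\[
\EXP[\|A_{s_m}\cdots A_{s_1}x\|^p\mid s_0=i]\ge c\,\varphi_m(p).
\]
For some $m$ the right side exceeds $3$. The left side then exceeds $2$ for all $i$, all unit $x$ and all systems near $\theta$. Iterating gives $\Lambda(p)>0$ for those systems, which proves the claim.

Theorem~\ref{thm:all} now gives the first column and the last row, and Theorem~\ref{thm:generic} gives the remaining entry of the second row. With observed modes, use the true modes as labels in Step 2 at level $b$. In the proof of Proposition~\ref{prop:level}, $\zeta_t$ then has conditional mean zero, and $U\succeq cN_bI$ by Lemma~\ref{lem:spread}. So the error is $\lesssim N_b^{-1/2}\lesssim T^{-1/2}$. \qed

\section{Discussion on stability in the average sense}\label{sec:stab}

The results of \cite{sacm} assume stability in the average sense, that is, $\sum_{t\le T}\|x_t\|^2=\OO(T)$ a.s. The threshold for this property is the same as the threshold $\kappa=2$ in Corollary~\ref{cor:exact}.

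\begin{proposition}\label{prop:avg}
Let Assumptions~\ref{ass:noise} and~\ref{ass:irr} hold.
\begin{itemize}
\item[\textup{(i)}] For every $p>\kappa$, almost surely $\sum_{t\le T}\|x_t\|^2\ge T^{2/p}$ for all large $T$. In particular, stability in the average sense fails if $\kappa<2$.
\item[\textup{(ii)}] If $\Lambda(2)<0$, the system is stable in the average sense.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:avg}. Part (ii) corresponds to \cite[Proposition~3]{sacm} and does not need Assumption~\ref{ass:irr}.

Mean square stability is an open condition. So at a mean square stable system, the models of Theorem~\ref{thm:lower}(b) can all be taken stable in the average sense. The rate of \cite{sacm} therefore cannot be extended to hidden modes under average stability and martingale noise alone, whatever estimator is used. When $\kappa<2$, average stability fails, and hiding the modes does not change the exponent.

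Proposition~5 of \cite{sacm} asserts that $\prod_i\|A_i\|^{\pi(i)}<1$ implies stability in the average sense. Example~\ref{ex:source} below shows that it does not. The uniform almost sure bound of \cite[Lemma~4]{sacm} fails during long runs of an expanding mode. This does not contradict the main theorems of \cite{sacm}, which take average stability as a hypothesis.

\section{Examples}\label{sec:ex}

\begin{example}
Let $n=1$, $A_1=2$ and $A_2=1/2$, with i.i.d.\ switching and $\pi(1)<1/2$. Then $\kappa=\log_2(\pi(2)/\pi(1))$. Take $\alpha=3$. For $\pi(1)=1/3$, $1/5$ and $1/17$, we have $\kappa=1$, $2$ and $4$. The optimal exponents are $1$, $1/2$ and $1/2$ with observed modes, and $1$, $1/2$ and $3/8$ with hidden modes.
\end{example}

\begin{example}\label{ex:source}
The numerical example of \cite{sacm} has standard Gaussian noise and
\[
A_1=\begin{bmatrix}1.5&0\\0&0.2\end{bmatrix},\qquad
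A_2=\begin{bmatrix}0.01&0.1\\0.1&0.1\end{bmatrix},\qquad
P=\begin{bmatrix}0.5&0.5\\0.75&0.25\end{bmatrix}.
\]
A finite union of lines invariant under $A_1$ consists of coordinate axes, and $A_2$ maps neither axis to an axis. So Assumption~\ref{ass:irr} holds. Runs of mode 1 give $\Lambda(p)\ge p\log1.5-\log2$, so $\kappa<1.71$.

By Proposition~\ref{prop:avg}, $\sum_{t\le T}\|x_t\|^2\ge T^{1.16}$ eventually, although $\prod_i\|A_i\|^{\pi(i)}<1$. By Theorem~\ref{thm:all}, the two matrices are identified with error $\OO(T^{-0.58})$ a.s.\ without observing the modes.
\end{example}

\begin{example}
Keep these matrices, and let $P$ have rows $(0.2,0.8)$ and $(0.2+\epsilon,0.8-\epsilon)$, with $|\epsilon|\le0.1$. The system is mean square stable, since $0.3\|A_1\|^2+\|A_2\|^2<1$, and $\kappa<\infty$. For $\epsilon\ne0$, condition (G) holds, where observability follows from the invertibility of $A_1-A_2$. So with hidden modes, $r^*=1/2$ for $\epsilon\neq0$ and $r^*<1/2$ for $\epsilon=0$. The optimal exponent is discontinuous in $P$.
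\end{example}

\section{Conclusion and Future Directions}\label{sec:concl}

We determined optimal almost sure exponents for identifying an MJS with hidden modes under martingale noise. Large excursions of the state make the modes identifiable. Under generic Markov switching, the exponent is the same as with observed modes. Under i.i.d.\ switching it is $\rho(\alpha,\kappa)$, which is smaller exactly when $\kappa>2$.

Several cases remain open. When $\kappa>2$, the switching is not i.i.d., and (G) fails, we only know that $\rho(\alpha,\kappa)\le r^*\le1/2$. Theorem~\ref{thm:generic} does not cover $\kappa=\infty$ with bounded noise. The noise in Theorem~\ref{thm:lower}(b) depends on the state and the mode, so that bound does not apply to smaller classes such as i.i.d.\ noise. Finally, the estimators are designed for asymptotic analysis, and the cost of the pilot search is exponential in $kn^2$. Practical versions, and extensions to controlled systems, would be valuable.

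\appendices

\section{Proof of Lemma~\ref{lem:large}}\label{app:large}

Fix $p'\in(\kappa,p)$ and put $Q=l2^l$. The hypothesis implies $l\le q/p$.

\emph{1) Expanding paths are frequent.} Since $\Lambda(p')>0$, there is $M\le Cl$ such that
\[
\varphi^*:=\max_{0\le m\le M}\varphi_m(p')\ge2Q^{p'},
\]
where $\varphi_0=1$. Call a path $(j_1,\dots,j_m)$ \emph{minimal} if $m\le M$, $\|A_{j_m}\cdots A_{j_1}\|\ge Q$, and $\|A_{j_m}\cdots A_{j_u}\|<Q$ for $1<u\le m$. Its product has norm at most $\Gamma Q$. Let $\chi$ be the sum of the stationary probabilities of all minimal paths.

A path of at most $M$ modes either has a product of norm below $Q$ or ends with a minimal path. Splitting off this ending gives
\[
\varphi^*\le Q^{p'}+(\Gamma Q)^{p'}\chi\,\varphi^*/\pi_* .
\]
Therefore $\chi\ge cQ^{-p'}$.

\emph{2) The noise cannot cancel the expansion.} Condition on $\F_t$. Let $\sigma_t^2=\EXP[\|w_t\|^2\mid\F_t]$, and suppose that $\sigma_t^2\ge1/l$. The conditional covariance of $w_t$ is at least $yy^\top/(nl)$ for some unit vector $y$.

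Take a minimal path with product $\Psi$. By \eqref{eq:irr}, we can connect $s_t$ to its first mode through $\tau\le L$ modes whose product $\Phi$ satisfies $\|\Psi\Phi y\|\ge\eta Q$. The probability that the chain follows the connection and then the path is at least $c$ times the stationary probability of the path. Condition on this event as well, and put $t'=t+\tau+m+1$. Then $x_{t'}$ is a constant vector plus
\[
Z=\sum_{u=t}^{t'-1}A_{s_{t'-1}}\cdots A_{s_{u+1}}w_u .
\]
The summands are centered and orthogonal, and the first is $\Psi\Phi w_t$. So $\|Z\|_{L^2}\ge cQ/\sqrt l$. By minimality, each coefficient has norm at most $\Gamma^{L+1}Q$. So $\|Z\|_{L^\alpha}\le ClQ$.

Let $X=\|x_{t'}\|$. Since $Z$ is centered, $\|X\|_{L^2}$ dominates both $\|Z\|_{L^2}$ and the norm of the constant vector. Hence, for large $l$,
\[
\|X\|_{L^2}\ge2^{l+1},\qquad\|X\|_{L^\alpha}\le Cl^{3/2}\|X\|_{L^2}.
\]
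As in the Paley--Zygmund inequality, H\"older's inequality gives
\[
\tfrac34\|X\|_{L^2}^2\le\|X\|_{L^\alpha}^2\,\PR\big(X\ge\tfrac12\|X\|_{L^2}\big)^{1-2/\alpha}.
\]
Thus $X\ge2^l$ with conditional probability at least $l^{-C}$.

Let $d=L+M+1$ and $E_t=\{\max_{t<u\le t+d}\|x_u\|\ge2^l\}$. A mode sequence follows at most $(L+1)M$ of the chosen concatenations, one for each pair $(\tau,m)$. Summing over minimal paths gives, for large $l$,
\[
\PR(E_t\mid\F_t)\ge l^{-C}2^{-p'l}\qquad\text{on }\{\sigma_t^2\ge1/l\}.
\]

\emph{3) Counting.} By the martingale strong law, $\sum_{t<T}(\|w_t\|^2-\sigma_t^2)=o(T)$ a.s. Also $\sigma_t^2\le K^{2/\alpha}$. So by Assumption~\ref{ass:noise}, the average of $\sigma_t^2$ over either window is eventually bounded below by a positive random number. For large $l$ and $q$, it follows that at least $|W|/l$ times $t$ satisfy $t,t+d\in W$ and $\sigma_t^2\ge1/l$.

Sum over all $t$ with $t,t+d\in W$. Since $p'<p$, for large $l$ we get
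\[
\mu=\sum_t\PR(E_t\mid\F_t)\ge l^{-C}|W|2^{-p'l}\ge4d|W|2^{-pl}\ge h .
\]
By \eqref{eq:count}, at least $\mu/4$ of these events occur when $q$ is large. Each time $u\in W$ with $\|x_u\|\ge2^l$ accounts for at most $d$ of them. Hence $N_l(W)\ge|W|2^{-pl}$. \qed

\section{Proof of Proposition~\ref{prop:avg}}\label{app:avg}

(i) Take $\kappa<p''<p'<p$. Apply Lemma~\ref{lem:large} with exponent $p''$ and $l=\lfloor q/p'\rfloor$. For large $q$, some $t<2^q$ has $\|x_t\|\ge2^{q/p'-1}$. Hence $\max_{t\le T}\|x_t\|\ge T^{1/p}$ for all large integers $T$.

(ii) Since $\Lambda(p)\le\Lambda(2)+(p-2)\log\Gamma$ for $p\ge2$, there is $p\in(2,\min\{\alpha,4\}]$ with $\Lambda(p)<0$. Apply the argument for \eqref{eq:drift} to \eqref{eq:model}, with exponents $p$ and $2$. It gives $\sup_t\EXP\|x_t\|^p<\infty$ and, for some $d$,
\[
\EXP[\|x_{t+d}\|^2\mid\G_t]\le\tfrac12\|x_t\|^2+C .
\]
The differences $\|x_{t+d}\|^2-\EXP[\|x_{t+d}\|^2\mid\G_t]$ are bounded in $L^{p/2}$. By the martingale strong law along each residue class modulo $d$, their partial sums are $o(T)$ a.s. So $S_T=\sum_{t\le T}\|x_t\|^2$ satisfies $S_T\le S_{T+d}\le\frac12S_T+CT+o(T)$, which gives $S_T=\OO(T)$. \qed

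\end{document}
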